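# On Reproducibility of a Formal Concept

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Stability indices measure how often a formal concept can be recovered from parts of one dataset. We ask for more. Two investigators with independent samples from one population and a common random seed should obtain exactly the same hypothesis with probability $1-\rho$. The hypothesis should cover all but an $\alpha$-fraction of the population and generalize no further than the population allows. For any semilattice of descriptions in which chains of intents have length at most $h$, we achieve this with $\tilde O(h^3/(\alpha\rho^2))$ examples and polynomially many similarity operations. The exponent 3 is optimal among procedures that use similarity as a black box polynomially many times. For contexts with $m$ explicit attributes we give a polynomial-time procedure with $m^{2+o(1)}/(\alpha\rho^2)$ examples. For small $\rho$, every procedure needs $\Omega(m^2/(\alpha\rho^2))$ examples. These bounds are for a small fixed probability of an inaccurate answer.*

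**Keywords:** formal concepts, hypotheses, stability, replicability, randomized rounding.

## 1 Introduction

Suppose that two laboratories observe the same phenomenon, and each generalizes its own observations to a hypothesis. If the hypotheses reflect the phenomenon and not the accidents of observation, they ought to coincide. Kuznetsov [18] introduced stability indices of a formal concept with this requirement in mind, and noted that their justification extends to arbitrary semilattices of descriptions. Later work gave methods for estimating the indices [1], [3], and experimental evidence that a concept stable in one sample tends to be stable in another [3].

An index, however, evaluates a concept that has already been chosen. A dataset can have exponentially many stable concepts, and the two laboratories need not choose the same one. We study how to make them do so, and at what cost.

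In learning theory the requirement that independent samples give identical answers is called replicability [10]. Every finite class of hypotheses can be learned replicably from a sample roughly quadratic in the logarithm of its size, by a method that goes through the whole class [2]. Polynomial-time methods are known for classes learnable by statistical queries [10]. Recently Noivirt, Sorrell and Tsfadia [21] found one for linear spans in dimension $d$, using $\tilde O(d^6/(\alpha^2\rho^2))$ examples. It rests on a partition of the sample into independent sets [12], and thus on the exchange property of matroids. General concept lattices lack this property.

With explicit attributes the obstacle is different: many frequencies must be rounded consistently at once. The best rounding schemes [15] take exponential time. Hopkins et al. [9] showed that sample-optimal replicable estimation amounts to such rounding, and left its efficient realization open.

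We prove the following, for a small fixed probability of an inaccurate answer. The notation $\tilde O$ hides logarithmic factors.

- If chains of intents have length at most $h$, then $\tilde O(h^3/(\alpha\rho^2))$ examples and polynomially many similarity operations suffice (Theorem 2). To our knowledge this gives the first polynomial-time replicable learners for permutation groups and for integer lattices with bounded generators.
- With $m$ explicit attributes, $m^{2+o(1)}/(\alpha\rho^2)$ examples and polynomial time suffice (Theorem 3). The tool is a polynomial-time rounding of $[0,1]^N$ whose probability of disagreement is at most $N^{o(1)}$ times the Euclidean distance, plus an inverse polynomial term (Lemma 4).
- Both exponents are optimal: the first for black-box procedures with polynomially many operations (Theorem 6), the second for all procedures when $\rho$ is small (Theorem 7).

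## 2 Main Definitions

### 2.1 Concepts and Hypotheses

We use the language of Formal Concept Analysis [7] and of pattern structures [6]. Let $(D,\sqcap)$ be a semilattice of *descriptions*, ordered by $B\sqsubseteq C \iff B\sqcap C=B$, with greatest element $\top$. The operation $\sqcap$ is called *similarity*.

A *population* is a finite set $\Omega$ of positive examples, of any size, with a probability measure $\mu$ of full support and a description $g'\in D$ for each $g\in\Omega$. For $Y\subseteq\Omega$ and $B\in D$, let $Y'$ be the similarity of all $g'$ with $g\in Y$, where $\emptyset'=\top$, and let
$$B'=\{g\in\Omega\mid B\sqsubseteq g'\}.$$
We say that $B$ *covers* the objects of $B'$. Descriptions of the form $B=Y'$ are *intents*, and the pairs $(B',B)$ are *concepts*.

The population has *height at most* $h$ if every chain of intents has at most $h+1$ members. In this case every $Y$ has a subset of at most $h$ objects with the same similarity. A *context* with attribute set $M$ is the case $D=2^M$, $\sqcap=\cap$. Its height is at most $|M|$.

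A description $B$ is *sound* if $\Omega'\sqsubseteq B$. If some description covers all positive examples and no negative one, then no sound description covers a negative example.

### 2.2 Reproducibility and Stability

A *sample* is a sequence of independent draws from $\mu$. A procedure receives their descriptions and an independent random *seed*, and returns a description.

**Definition 1** (cf. [10]). A procedure is *$(\alpha,\beta,\rho)$-reproducing* on a class of populations if, for each of them:

1. with probability at least $1-\beta$ its output $B$ is sound and $\mu(B')\ge1-\alpha$;
2. two runs with independent samples and the same seed return the same description with probability at least $1-\rho$.

Throughout, $\alpha,\beta,\rho$ are rational numbers in $(0,1/2]$, and $h\ge1$.

The integral stability of a concept $(A,B)$ is, apart from a convention on trivial subsets, the share of subsets $Y\subseteq A$ with $Y'=B$. Level indices count subsets of a fixed size [18]. For a sample $S$ of size $k$ we use the population counterpart
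$$\sigma_k(B)=\Pr[(S\cap B')'=B].$$
A stable concept with large extent always exists. The argument is akin to sampling by strength in matroids [13].

**Proposition 1.** *A population of height at most $h$ has an intent $B_0$ with $\mu(B_0')\ge1-\alpha$ and $\sigma_k(B_0)\ge1-he^{-\alpha k/h}$ for all $k$.*

**Proof.** Let $r(B)\le h$ be the greatest length of a chain of intents from $B$ up to $\top$. Choose an intent $B_0$ maximizing $\mu(B')-\frac\alpha h r(B)$. Comparison with $\Omega'$ gives $\mu(B_0')\ge1-\alpha$. Comparison with an intent $C\sqsupseteq B_0$ gives
$$\mu(B_0'\setminus C')\ge\tfrac\alpha h\,(r(B_0)-r(C)).$$
Let $C_i$ be the similarity of those of the first $i$ draws that lie in $B_0'$. The integer $d_i=r(B_0)-r(C_i)$ is nonnegative and vanishes only when $C_i=B_0$. It never increases, and it decreases if the next draw lies in $B_0'\setminus C_i'$. Hence $\mathbf E d_{i+1}\le(1-\alpha/h)\mathbf E d_i$, and $\Pr[d_k>0]\le he^{-\alpha k/h}$. $\diamond$

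## 3 An Example

High stability does not by itself give reproducibility. Take 100 attributes and a sample of size $n$, and let $B$ consist of the attributes that fewer than 20 sampled objects lack. Suppose that an object lacks each attribute independently with probability $w$, where $\Pr[\mathrm{Bin}(n,w)\ge20]=1/2$.

For large $n$ it is very likely that no sampled object lacks two attributes. Then $B$ is an intent of the sample. A subset of its extent yields $B$ as soon as it meets each of at most 100 groups of at least 20 objects. So the share of such subsets is at least $1-100\cdot2^{-20}>0.9999$. Nevertheless $B$ is a uniformly random set of attributes, and two laboratories agree with probability $2^{-100}$.

The usual remedy is to draw the threshold from the seed [10]. With $m$ attributes, the $m$ chances of disagreement then add up, which leads to samples of order $m^3$. In Section 4 we obtain the same order when there are no attributes to count. In Section 5 we make the chances add up almost as orthogonal vectors do.

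## 4 Reproducible Hypotheses for Arbitrary Descriptions

The following algorithm repeatedly discards the examples that are seldom recovered from parts of the remaining data. Put
$$k=\lceil (h/\alpha)\ln 4h\rceil,\qquad T=\lceil 2h/\rho\rceil,\qquad \theta_j=\tfrac14+\tfrac{j}{2T}\quad(0\le j\le T).$$
Let $\beta_0=\min(\beta,\rho/4)$ and $s=\lceil CT^2\ln(Tk/\beta_0)\rceil$, where $C$ is a sufficiently large absolute constant.

**Algorithm** `Common Concept`

Input: a sample cut into $s$ blocks $S_1,\dots,S_s$ of size $k$; a uniform seed $j\in\{0,\dots,T-1\}$.

Output: an intent.

1. $W:=$ the set of all entries of the sample.
2. **Repeat** $j$ times:
   - $C_b:=(S_b\cap W)'$ for $b=1,\dots,s$;
   - delete from $W$ each entry covered by fewer than $(\theta_j+\frac1{4T})s$ of $C_1,\dots,C_s$.
3. **Return** $W'$.

**Theorem 2.** *`Common Concept` is $(\alpha,\beta,\rho)$-reproducing on all populations of height at most $h$. It uses*
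$$n=O\!\left(\frac{h^3}{\alpha\rho^2}\,\ln(2h)\,\ln\frac{h}{\alpha\beta\rho}\right)$$
*examples and $O(n^2/\rho)$ similarity operations and equality tests.*

**Proof.** We have $n=sk$, and each of fewer than $T$ rounds takes $O(sn)$ operations. This gives both bounds.

(1) *The population process.* For $U\subseteq\Omega$ let $f_U(g)$ be the probability that $(S\cap U)'$ covers $g$, where $S$ is a fresh block. Define
$$U_0(\theta)=\Omega,\qquad U_{i+1}(\theta)=\{g\in U_i(\theta)\mid f_{U_i(\theta)}(g)\ge\theta\}.$$
Since $f_U$ increases with $U$, these sets decrease in both $i$ and $\theta$. Therefore the intents $Z_j=U_j(\theta_j)'$ form a chain $Z_0\sqsubseteq\dots\sqsubseteq Z_T$, which does not depend on the sample.

Take $B_0$ from Proposition 1. If $g\in B_0'\subseteq U$, then $f_U(g)\ge\sigma_k(B_0)\ge3/4$. By induction $B_0'\subseteq U_i(\theta)$ for all $i$ and all $\theta\le3/4$. Hence $Z_T\sqsubseteq B_0$.

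(2) *Comparison with the sample.* Fix $j$. Let $\hat f_U(g)$ be the share of blocks for which $(S_b\cap U)'$ covers $g$. We require
$$|\hat f_U(g)-f_U(g)|<\tfrac1{4T}\tag{1}$$
for every entry $g$ and each of the sets $U=U_i(\theta_j),\,U_i(\theta_{j+1})$ with $i<j$.

Condition on the block containing the entry. Omitting this block changes the share by at most $1/s\le1/(8T)$, and the other blocks are independent. By Hoeffding's inequality, (1) fails somewhere with probability at most $4Tsk\,e^{-(s-1)/(32T^2)}\le\beta_0/2$.

Assume (1), and let $W_i$ be the set $W$ after $i$ rounds. We claim that for every entry $g$ and every $i\le j$,
$$g\in U_i(\theta_{j+1})\ \Longrightarrow\ g\in W_i\ \Longrightarrow\ g\in U_i(\theta_j).\tag{2}$$
This is clear for $i=0$. If it holds for $i<j$, the share computed for $g$ in the next round lies between $\hat f_{U_i(\theta_{j+1})}(g)$ and $\hat f_{U_i(\theta_j)}(g)$. For $g\in U_{i+1}(\theta_{j+1})$ it therefore exceeds $\theta_{j+1}-\frac1{4T}=\theta_j+\frac1{4T}$, so $g$ is kept. If $g$ is kept, then $f_{U_i(\theta_j)}(g)>\theta_j$, so $g\in U_{i+1}(\theta_j)$. This proves (2).

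(3) *The output.* By (2), the output $B=W_j'$ satisfies $Z_j\sqsubseteq B$. Fix at most $h$ objects of $U_{j+1}(\theta_{j+1})$ whose similarity is $Z_{j+1}$. Each of them is covered by $(S_b\cap U_j(\theta_{j+1}))'$ with probability at least $1/4$, independently for different $b$. Except with probability $h(3/4)^s\le\beta_0/2$, each is covered in this way for some $b$. By (2), each is then covered by $B$. Thus, with probability at least $1-\beta_0$,
$$Z_j\sqsubseteq B\sqsubseteq Z_{j+1}.$$
The output is always sound, and in this event it covers $B_0'$. At most $h$ values of $j$ have $Z_j\ne Z_{j+1}$. So two runs disagree with probability at most $h/T+2\beta_0\le\rho$. $\diamond$

**Corollary.** *There are polynomial-time reproducing procedures, with the sample size of Theorem 2, for:*

- *subspaces of $\mathbb F^d$, where $\mathbb F$ is a finite field or $\mathbb Q$, with $h=d$;*
- *groups of permutations of $d$ points, with $h=\lceil3d/2\rceil$;*
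- *sublattices of $\mathbb Z^d$, when examples have entries of absolute value at most $R\ge1$, with $h=\lceil d+d\log_2(R\sqrt d)\rceil$.*

**Proof.** Let the similarity of examples be the subspace, group or lattice they generate. Chains of subgroups of the symmetric group have length less than $3d/2$ [4]. For lattices we argue as in [8]. Adding a generator either raises the rank and multiplies the covolume by at most $R\sqrt d$, or divides the covolume by at least 2. The covolume is always at least 1, which gives the stated height.

Store each intent by at most $h$ generating examples. Covering is a membership test, done in polynomial time by Gaussian elimination, by [5] and by [11], respectively. $\diamond$

## 5 Reproducible Hypotheses in Formal Contexts

For $N\ge16$ put $b=\lceil\log_2N\rceil$, $L=\lceil\log_bN\rceil$, and $\kappa(N)=2^L=N^{O(1/\ln\ln N)}$.

**Theorem 3.** *For contexts with $m\ge16$ explicitly given attributes there is an $(\alpha,\beta,\rho)$-reproducing procedure that uses*
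$$n=O\!\left(\frac{\kappa(m)\,m^2}{\alpha\rho^2}+\frac m\alpha\ln\frac m\beta\right)$$
*examples and runs in time polynomial in $n$.*

The theorem rests on the following rounding scheme.

**Lemma 4.** *Let $N\ge16$ and $0<\tau\le1/2$. There is a seeded algorithm `Round` that maps rational vectors $t\in[0,1]^N$ to $\{0,1\}^N$ and never changes a coordinate equal to 0 or 1. For all $t,\tilde t$ and a common seed,*
$$\Pr[\mathtt{Round}(t)\ne\mathtt{Round}(\tilde t)]\le4\sqrt{\kappa(N)}\,\|t-\tilde t\|_2+\tau.$$
*The seed length is polynomial in $N$ and $1/\tau$. The running time is polynomial in these and in the length of $t$.*

As in [15], we sample consistently from a product distribution that varies smoothly with $t$. To avoid examining $2^N$ strings, we randomly concentrate the distribution of each small group of coordinates on a few values. Then we treat the group as one coordinate and repeat. The concentration step uses Kingman's normalized stable weights [16]. Weights of this kind are used for channel simulation in [20].

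**Lemma 5.** *Let $\pi$ be a probability distribution on a finite set, and let $Z_x$ be independent standard normal variables. Let $\nu$ be the distribution proportional to $(\pi(x)/Z_x)^2$. Then*
$$\mathbf E\,\nu(x)=\pi(x),\qquad \mathbf E\,\nu(x)\nu(y)=\tfrac12\pi(x)\pi(y)\quad(x\ne y),\qquad \mathbf E\sum_x\nu(x)^{3/4}\le4.$$

**Proof.** The variable $V_x=\pi(x)^2/(2Z_x^2)$ has the Lévy law, so
$$\mathbf Ee^{-\lambda V_x}=e^{-\pi(x)\sqrt\lambda},\qquad \mathbf E\,V_xe^{-\lambda V_x}=\frac{\pi(x)}{2\sqrt\lambda}e^{-\pi(x)\sqrt\lambda}.$$
Let $V=\sum_x V_x$, so that $\nu(x)=V_x/V$. From $V^{-1}=\int_0^\infty e^{-\lambda V}d\lambda$ and $V^{-2}=\int_0^\infty\lambda e^{-\lambda V}d\lambda$ we get
$$\mathbf E\,\nu(x)=\pi(x)\int_0^\infty\frac{e^{-\sqrt\lambda}}{2\sqrt\lambda}\,d\lambda,\qquad \mathbf E\,\nu(x)\nu(y)=\frac{\pi(x)\pi(y)}4\int_0^\infty e^{-\sqrt\lambda}\,d\lambda .$$
The two integrals equal 1 and 2.

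The Laplace transform also shows that $V-V_x$ has the law of $(1-\pi(x))^2/(2Z^2)$ with $Z$ standard normal. If $\pi(x)\le1/2$, it follows that $\nu(x)$ is stochastically dominated by $\min(1,(2\pi(x)\xi)^2)$, where $\xi$ is a standard Cauchy variable. Since $\Pr[|\xi|>z]\le2/(3z)$,
$$\mathbf E\,\nu(x)^{3/4}\le\int_0^1\tfrac43\,\pi(x)\,y^{-2/3}\,dy=4\pi(x).$$
For $\pi(x)>1/2$ this bound is trivial. It remains to sum over $x$. $\diamond$

**Proof of Lemma 4.** Pad $t$ with zeros to length $N_0=b^L\le bN$. Place the coordinates at the leaves of a complete $b$-ary tree of depth $L$.

(1) *The ideal output.* Each node $v$ assigns a weight to every binary string $x$ indexed by the leaves below it. For a leaf $a$ and an inner node $v$, put
$$w_a(1)=t_a^2,\qquad w_a(0)=(1-t_a)^2,\qquad w_v(x)=\Big(\frac1{Z_{v,x}}\prod_{c}w_c(x_c)\Big)^2.$$
Here $c$ runs over the children of $v$, the string $x_c$ is the restriction of $x$, and all $Z_{v,x}$ are independent standard normal variables.

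Let $\nu_v$ be $w_v$ normalized to total mass 1. For an inner node, $\nu_v$ arises from $\pi_v=\bigotimes_c\nu_c$ as in Lemma 5. Write $\nu$ for the distribution at the root. The *ideal output* $X$ minimizes $E_x/\nu(x)$, where the $E_x$ are independent exponential variables of mean 1. Given all the normal variables, $X$ has law $\nu$.

(2) *Sensitivity.* Move the input from $t$ to $\tilde t$ along a segment in unit time, keeping all random variables fixed. The distributions vary continuously, and their supports are constant in the interior of the segment. For a moving distribution $p$, let $\ell_x$ be the time derivative of $\ln p(x)$. Its Fisher information is
$$I(p)=\sum_xp(x)\ell_x^2=\tfrac12\sum_{x\ne y}p(x)p(y)(\ell_x-\ell_y)^2.$$
For a leaf at current position $z$, direct computation gives
$$I(\nu_a)=\frac{4(t_a-\tilde t_a)^2}{(z^2+(1-z)^2)^2}\le16(t_a-\tilde t_a)^2.$$
Fisher information is additive over products. Passing from $\pi_v$ to $\nu_v$ doubles every difference $\ell_x-\ell_y$, and by Lemma 5 it halves every product $p(x)p(y)$ on average. Hence $\mathbf EI(\nu_v)=2\sum_c\mathbf EI(\nu_c)$, and at the root
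$$\mathbf EI(\nu)\le16\cdot2^L\|t-\tilde t\|_2^2.$$
By Cauchy–Schwarz, the speed of $\nu$ in total variation is at most $\frac12\sqrt{I(\nu)}$. So the total variation distance $\delta$ between its endpoints $\nu,\tilde\nu$ satisfies $\mathbf E\delta\le2\sqrt{\kappa(N)}\|t-\tilde t\|_2$.

The final choice is a standard form of correlated sampling (cf. [17]). Given $\nu$ and $\tilde\nu$, a string $x$ in both supports is selected twice with probability
$$\Big(\sum_y\max\Big\{\frac{\nu(y)}{\nu(x)},\frac{\tilde\nu(y)}{\tilde\nu(x)}\Big\}\Big)^{-1}\ge\frac{\min\{\nu(x),\tilde\nu(x)\}}{1+\delta}.$$
These probabilities sum to at least $(1-\delta)/(1+\delta)\ge1-2\delta$. Therefore
$$\Pr[X\ne\tilde X]\le4\sqrt{\kappa(N)}\,\|t-\tilde t\|_2.\tag{3}$$

(3) *Pruning.* Put $K=2\lceil(16N_04^b/\tau)^4\rceil$, which is polynomial in $N/\tau$.

**Algorithm** `Round`

1. At each leaf, list the values of positive weight.
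2. **For** each inner node $v$, from the leaves upward:
   - start from the empty string and process the children one at a time;
   - for each child, form all concatenations with strings of its list, multiply the weights, and keep the $K$ heaviest;
   - after the last child, replace the weight $u$ of each listed string $x$ by $(u/Z_{v,x})^2$.
3. **Return** the string $x$ of the root list that maximizes its weight divided by $E_x$.

All lists are nonempty and all listed weights are positive. So coordinates equal to 0 or 1 are preserved.

Condition on the normal variables strictly below an inner node $v$. Then the restriction of $X$ to $v$ has law $\pi_v$. Indeed, apply the first identity of Lemma 5 successively on the path from the root to $v$.

The restriction of $X$ to the first $i$ children of $v$ therefore has as its law the product $\pi_{v,i}$ of their distributions. The subtrees of these children are independent. By Lemma 5, the probability that this restriction has $\pi_{v,i}$-mass at most $2/K$ is at most
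$$(2/K)^{1/4}\,\mathbf E\sum_x\pi_{v,i}(x)^{3/4}\le(2/K)^{1/4}4^b.$$
There are at most $2N_0$ pairs $(v,i)$. So, except with probability $\tau/8$, all these restrictions have mass greater than $2/K$.

Put $\zeta=\tau/8$. The minimum of $E_x/\nu(x)$ has mean 1. Given the minimum and its location, the gap to the next value is exponential with rate at most 1. So, except with probability $\zeta$, the string $X$ wins by a factor greater than $1+\zeta$.

If neither exception occurs, `Round` returns $X$, even when every weight and every final score is computed only within a factor $e^{\pm\zeta/4}$. Indeed, any string ranked at least as high as a restriction of $X$ then has true mass greater than $1/K$. There are fewer than $K$ such strings, so no restriction of $X$ is pruned. The margin $1+\zeta>e^{\zeta/2}$ settles the last step.

(4) *Finite precision and a short seed.* There are $O(N_02^{N_0})$ variables $|Z_{v,x}|$ and $E_x$. Represent each by applying its inverse distribution function to a uniform variable $U$. Keep $\ell$ bits of $U$, where $\ell$ is a sufficiently large constant multiple of $N_0+\log(1/\tau)$.

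Except with probability $\tau/8$, all the $U$ are at distance at least $2^{-\ell/2}$ from 0 and 1. Both inverse distribution functions have logarithmic derivative $O(1/\min(U,1-U))$. So the kept bits give, in polynomial time, rational approximations with relative error $O(2^{-\ell/2})$. Each weight or score is a monomial of degree $O(N_02^L)$ in the reciprocals of these variables. Exact rational arithmetic therefore attains the precision required in part (3) in polynomial time.

Thus `Round` differs from $X$ with probability at most $3\tau/8$. Together with inequality (3), this gives the stated bound.

Finally, a run reads at most $R=O(N_0K)$ of the $\ell$-bit words. Index the words by elements of the field of order $2^\ell$, and let them be the values of a random polynomial of degree less than $2R$. Any $2R$ distinct values are independent and uniform, even when queried adaptively. So the joint law of two runs is unchanged, and the polynomial serves as the seed. $\diamond$

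**Proof of Theorem 3.** Choose $n$ so that
$$\Lambda=n\alpha/m\ge\max\{512\,\kappa(m)m/\rho^2,\ 8\ln(m/\beta)\}.$$
Let $k_a$ be the number of sampled objects lacking attribute $a$, and put $t_a=\min(1,2k_a/\Lambda)$. Compute $x=\mathtt{Round}(t)$ with $\tau=\rho/2$, and return $B=\{a\mid x_a=0\}$.

If $a\in\Omega'$, then $t_a=0$ and $a\in B$. So $B$ is sound. If $\mathbf Ek_a\ge\Lambda$, then $t_a=1$ except with probability $e^{-\Lambda/8}\le\beta/m$. Hence, with probability at least $1-\beta$, every attribute of $B$ is missing from less than an $\alpha/m$-fraction of the population. Then $\mu(B')\ge1-\alpha$.

If $\mathbf Ek_a\le\Lambda$, then $\operatorname{Var}t_a\le4\operatorname{Var}k_a/\Lambda^2\le4/\Lambda$. Otherwise Chebyshev's inequality gives $\operatorname{Var}t_a\le\Pr[t_a<1]\le4/\Lambda$. For independent samples we thus have $\mathbf E\|t-\tilde t\|_2^2\le8m/\Lambda$. By Lemma 4, the outputs differ with probability at most $4\sqrt{8\kappa(m)m/\Lambda}+\rho/2\le\rho$. $\diamond$

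The same rounding selects frequent hypotheses from a given list. This is the $N$-coin problem of [9], in which one example tosses all the coins.

**Corollary.** *Let $N\ge16$ sets of attributes $B_i$ and rational numbers $\theta,\varepsilon\in(0,1)$ be given. There is a polynomial-time procedure that uses $O((\kappa(N)N/\rho^2+\ln(N/\beta))/\varepsilon^2)$ examples and selects a sublist. With probability at least $1-\beta$, the sublist contains every $B_i$ with $\mu(B_i')\ge\theta+\varepsilon$ and none with $\mu(B_i')\le\theta$. Two runs with a common seed agree with probability at least $1-\rho$.*

**Proof.** Let $t_i$ rise linearly from 0 to 1 as the observed frequency of $B_i$ goes from $\theta+\varepsilon/3$ to $\theta+2\varepsilon/3$, and be constant outside this interval. Then $\operatorname{Var}t_i\le9/(4n\varepsilon^2)$. Select the indices that `Round` maps to 1. Lemma 4 gives agreement, and Hoeffding's inequality gives correctness. $\diamond$

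## 6 Complexity of Reproducing a Hypothesis

In this section a sample from a context is viewed as a table with one column per attribute. Two columns of $n$ independent Bernoulli entries, with parameters $w,\tilde w\le1/2$, are at total variation distance at most
$$\sqrt{2n}\,|\sqrt w-\sqrt{\tilde w}|.\tag{4}$$
Indeed, the Hellinger affinity $A$ of single entries is at least $1-(\sqrt w-\sqrt{\tilde w})^2$, and the distance is at most $\sqrt{1-A^{2n}}$.

By analogy with [22], call a procedure *generic* if it works as follows. It keeps a list of descriptions, initially $\top$ and those of the sample, and sees only their codes under an injective encoding by bit strings. In one step it chooses two entries, using the seed and the codes in any way, and appends their similarity. It returns an entry of the list. It must succeed for every such encoding, the same in both runs. `Common Concept` is generic.

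**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Suppose that a generic procedure with $n$ examples and at most $q$ steps is $(\alpha,\frac14,\frac14)$-reproducing on all contexts with $h$ attributes. If $Q=n+q+2$ satisfies $\ln Q\le ch$, then*
$$n\ge\frac{c\,h^3}{\alpha\ln^3Q}.$$

**Proof.** Represent each description by its complement, so that similarity is union and $\top=\emptyset$. Put
$$K=2\lceil4\ln(100Q^2)\rceil,\qquad\Gamma=\lfloor h/K\rfloor,\qquad u=24/\Gamma^3.$$
For small $c$ we have $\Gamma\ge48$. It suffices to derive a contradiction from $n\le\Gamma^3/(31000\,\alpha)$.

(1) *The population.* Take disjoint groups $M_0,\dots,M_{\Gamma-1}$ of $K$ attributes each. An object is *active* with probability $2\alpha$. An active object lacks each attribute of $M_i$ independently with probability $i^2u\le1/2$. No other attributes are missing.

An active object lacks at least $6K$ attributes on average. By Chernoff's bound it lacks fewer than $K$ with probability at most $e^{-2K}$. In particular, the output $\emptyset$ leaves more than an $\alpha$-fraction of the population uncovered.

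(2) *Separating the runs.* Give the sets independent random codes of $2h+7$ bits. The encoding is injective with probability at least $0.99$. On other encodings, extend the procedure arbitrarily within its number of steps.

Perform the first run. Then perform an auxiliary second run with the same seed, but with fresh codes for all nonempty sets. Form one encoding from the old codes of the sets listed in the first run and the fresh codes of all other sets. This encoding is again uniform and independent of the samples and the seed. If the two lists share no nonempty set, both runs are genuine runs under this encoding, and their outputs can agree only at $\emptyset$.

Except with probability $ne^{-2K}\le0.01$, every nonempty set $X$ of the first list has $|X|\ge K$. It is always contained in $M_1\cup\dots\cup M_{\Gamma-1}$. Except with probability $0.05$, the second sample has $n_0\le40\alpha n$ active objects, and then $n_0u\le1/32$. Assume both events. Condition on the first run, on the seed, and on the positions of the active objects in the second sample. The columns of the second sample are now independent.

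(3) *The chance of meeting a given set $X$.* There are $K/2$ disjoint pairs $a\in X$, $\bar a\notin X$ whose members lie in the same or in adjacent groups. If $X$ occupies at most half of every group, we pair within groups. Otherwise we pair between the first group that is more than half occupied and the preceding group.

Let $z$ run over the $2^{K/2}$ permutations that swap some of these pairs. The sets $zX$ are distinct. Let $P_z$ be the law of the second table with its columns permuted by $z$. By (4), one swap changes the joint law of its two columns by at most $2\sqrt{2n_0u}\le1/2$ in total variation. By independence of the columns,
$$\sum_y\max_zP_z(y)\le(3/2)^{K/2}.$$

Fix a position in the second list, and let $\psi(X\mid y)$ be the probability that it holds $X$ when the table is $y$. The fresh codes are exchangeable, so $\psi(zX\mid zy)=\psi(X\mid y)$. The probability $p$ that this position holds $X$ therefore satisfies
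$$2^{K/2}p=\sum_y\sum_zP_z(y)\,\psi(zX\mid y)\le\sum_y\max_zP_z(y).$$
Thus $p\le(3/4)^{K/2}\le1/(100Q^2)$.

Summing over pairs of positions and adding the two exceptional events, the lists share a nonempty set with probability at most $0.07$. So the outputs agree with probability at most $0.01+0.07+1/4$. By assumption they agree with probability at least $0.99\cdot3/4$, a contradiction. $\diamond$

The population in this proof is an ordinary context. Thus, for fixed $\alpha,\beta,\rho\le1/4$ and polynomial time, hiding the attributes raises the cost from at most $h^{2+o(1)}$ to $h^{3-o(1)}$ examples.

The last theorem places no restriction on the procedure. Related lower bounds for other tasks appear in [9] and [19]. The repetition of one small step follows [14].

**Theorem 7.** *Let $m\ge16$, $\beta\le1/16$ and $\rho\le2^{-10}$. Every $(\alpha,\beta,\rho)$-reproducing procedure for contexts with $m$ attributes uses $\Omega(m^2/(\alpha\rho^2))$ examples.*

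**Proof.** For a vector $t$ of $m$ angles, let objects lack attribute $a$ independently with probability $w_a=(16\alpha/m)(\sin t_a)_+^2\le1/2$. Take $t$ uniformly at random, and let $X$ be the complement of the output.

When the output is sound, $\sin t_a>0$ for all $a\in X$. When it covers a $(1-\alpha)$-fraction, $\sum_{a\notin X}w_a\le-\ln(1-\alpha)\le2\alpha$. Hence the quantity
$$\sum_{a\in X}\sin t_a-\sum_a(\sin t_a)_+^2$$
is at least $-m/8$ with probability at least $1-\beta$. It is always at least $-m$. Since $\mathbf E(\sin t_a)_+^2=1/4$,
$$\mathbf E\sum_{a\in X}\sin t_a\ge m/16.\tag{5}$$

Choose $\varphi\in(0,\pi)$ with $\sin^2(\varphi/2)=3/m$, so that $\varphi^2\le30/m$. Put $j=\lfloor1/(1024\rho)\rfloor$ and $\delta=\varphi/j$. It suffices to derive a contradiction from $n\le m/(128\alpha\delta^2)$. Under this assumption, (4) shows that moving an angle by $\delta$ changes the law of its column by at most $1/2$ in total variation.

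(1) *One step.* Let $\eta$ have independent coordinates equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. We claim that runs on independent samples from the populations $t$ and $\bar t=t+\delta\eta$, with a common seed, disagree with probability at most $2\rho$.

For each attribute choose a uniform angle $z$ and a uniform sign $\xi$. The column laws at $z\pm\delta/2$ can be written as $\frac12R+\frac12R_\pm$ for some distributions $R,R_+,R_-$. Put $t_a=z+\xi\delta/2$ and toss a fair coin.

- On heads, put $\bar t_a=z-\xi\delta/2$ and draw the column from $R$.
- On tails, put $\bar t_a=t_a$ and draw the column from $R_\xi$.

The pair $(t,\bar t)$ has the required law. Given $t$ alone, the table obtained is a sample from population $t$. Given $\bar t$ alone, it is a sample from population $\bar t$. Each of the two runs disagrees with the run on this table with probability at most $\rho$, which proves the claim.

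(2) *Many steps.* All the pairs $(t+i\delta\eta,\eta)$ have the same law. So if $\tilde X$ is obtained from an independent sample at $\tilde t=t+\varphi\eta$, then $\Pr[X\ne\tilde X]\le2j\rho\le1/512$.

Put $\Delta=\sum_{a\in X}(\sin t_a-\sin\tilde t_a)$. Given $t$ and $X$, its terms are independent, with means $(3/m)\sin t_a$ and second moments at most $6/m$. So $\mathbf E\Delta^2\le9+6=15$, and $\mathbf E\Delta\ge3/16$ by (5).

The pairs $(t,X)$ and $(\tilde t,\tilde X)$ are exchangeable, so $\mathbf E[\Delta;\,X=\tilde X]=0$. By Cauchy–Schwarz,
$$\frac{18}{512}\le(\mathbf E\Delta)^2\le\Pr[X\ne\tilde X]\cdot\mathbf E\Delta^2\le\frac{15}{512},$$
a contradiction. $\diamond$

## 7 Conclusion

Recovering a dependency from parts of a dataset, when iterated with a shared random threshold, gives a hypothesis that an independent investigator reproduces exactly with high probability. This holds in every semilattice, given a bound on the height. For polynomial time, the exponent of the sample size is 3 when only the similarity operation is available, and 2 when the attributes are explicit.

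Two questions remain. We do not know whether the factor $\kappa(N)$ in Lemma 4 can be made polylogarithmic. Nor do we know whether a nearly quadratic sample suffices in polynomial time for subspaces or permutation groups given in their usual representations.

## References

[1] M.A. Babin and S.O. Kuznetsov, *Approximating Concept Stability*, Proc. ICFCA, 2012.

[2] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell, *Stability Is Stable: Connections between Replicability, Privacy, and Adaptive Generalization*, Proc. STOC, 2023.

[3] A. Buzmakov, S.O. Kuznetsov, and A. Napoli, *Scalable Estimates of Concept Stability*, Proc. ICFCA, 2014.

[4] P.J. Cameron, R. Solomon, and A. Turull, *Chains of Subgroups in Symmetric Groups*, J. Algebra, **127**, 1989.

[5] M. Furst, J. Hopcroft, and E. Luks, *Polynomial-Time Algorithms for Permutation Groups*, Proc. FOCS, 1980.

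[6] B. Ganter and S.O. Kuznetsov, *Pattern Structures and Their Projections*, Proc. ICCS, 2001.

[7] B. Ganter and R. Wille, *Formal Concept Analysis: Mathematical Foundations*, Springer, 1999.

[8] D. Helmbold, R. Sloan, and M.K. Warmuth, *Learning Integer Lattices*, SIAM J. Comput., **21**, 1992.

[9] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye, *Replicability in High Dimensional Statistics*, Proc. FOCS, 2024.

[10] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, *Reproducibility in Learning*, Proc. STOC, 2022.

[11] R. Kannan and A. Bachem, *Polynomial Algorithms for Computing the Smith and Hermite Normal Forms of an Integer Matrix*, SIAM J. Comput., **8**, 1979.

[12] H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, and N. Tur, *On Differentially Private Linear Algebra*, arXiv:2411.03087, 2024.

[13] D.R. Karger, *Random Sampling and Greedy Sparsification for Matroid Optimization Problems*, Math. Programming, **82**, 1998.

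[14] G. Kindler and R. O'Donnell, *Gaussian Noise Sensitivity and Fourier Tails*, Proc. CCC, 2012.

[15] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson, *Spherical Cubes and Rounding in High Dimensions*, Proc. FOCS, 2008.

[16] J.F.C. Kingman, *Random Discrete Distributions*, J. Roy. Statist. Soc. B, **37**, 1975.

[17] J. Kleinberg and É. Tardos, *Approximation Algorithms for Classification Problems with Pairwise Relationships: Metric Labeling and Markov Random Fields*, J. ACM, **49**, 2002.

[18] S.O. Kuznetsov, *On Stability of a Formal Concept*, Ann. Math. Artif. Intell., **49**, 101–115, 2007.

[19] K.G. Larsen, M.E. Mathiasen, C. Pabbaraju, and C. Svendsen, *The Sample Complexity of Replicable Realizable PAC Learning*, arXiv:2602.19552, 2026.

[20] Y. Liu, W.-N. Chen, A. Özgür, and C.T. Li, *Universal Exact Compression of Differentially Private Mechanisms*, Proc. NeurIPS, 2024.

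[21] M. Noivirt, J. Sorrell, and E. Tsfadia, *Computationally Efficient Replicable Learning of Parities and Applications*, arXiv:2602.09499, 2026.

[22] V. Shoup, *Lower Bounds for Discrete Logarithms and Related Problems*, Proc. EUROCRYPT, 1997.
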